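\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,float}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hr}{\mathcal{H}^{r}}
\newcommand{\al}{\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\amax}{argmax}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Arbitrary subsequential limit distributions of distributed dual averaging at boundary points of zero curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Chen and Liu proved that the last iterate of distributed dual averaging is asymptotically normal under linear constraints. We show that this conclusion can fail completely for a constraint that is linear to second order at the solution. We keep their Euclidean regularizer, doubly stochastic random network, nondegenerate smooth convex objective and step-sizes $ak^{-\al}$ with $2/3<\al<1$, and we assume nonsingular tangential noise. First, at every smooth boundary point of zero curvature, the error is in probability at most of order $k^{-\al/2}$ and of larger order than $k^{\al/2-1}$. Second, for each normalization strictly between these rates, there is a convex $C^2$ constraint of zero curvature at the solution for which \emph{every} probability law on the tangent hyperplane is a subsequential limit law of the normalized error. One constraint serves all admissible objectives and networks, the agents identify it in finite time, and the range of normalizations is exact. Third, for normalizations strictly between $k^{-1/2}$ and $k^{-\al/2}$, the same happens at almost every boundary point of a Baire-typical convex body.
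\end{abstract}

\section{Introduction}
In distributed stochastic optimization, agents minimize a sum of private expected costs by combining local gradient samples with messages from their neighbors. When they share a convex constraint set, a standard method is dual averaging, which is due to Nesterov \cite{nes} and was adapted to networks in \cite{daw}.

A limit distribution gives the exact size of the error of such an algorithm and is the basis for confidence regions. For unconstrained distributed problems, asymptotic normality was established in \cite{bfh,lcf}. Under constraints, the useful feature of dual averaging is that it identifies the active set \cite{lw,dr}. Zhao, Chen and Liu \cite[Theorem 3]{zcl} used this to prove that, on a polyhedron, the error of each agent divided by the square root of the step-size is asymptotically normal. Related results and confidence regions for variational inequalities are given in \cite{yl}.

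Less is known for nonlinear constraints. Duchi and Ruan \cite{dr} showed that identification persists, but that dual averaging loses asymptotic efficiency on a Euclidean ball. The averaged projected stochastic gradient method, in contrast, is normal and efficient for $C^3$ data \cite{ddj}. Non-Gaussian limits have been studied for constant step-size stochastic gradient descent when the \emph{objective} has a degenerate minimum \cite{cmm,wang}. These works suggest that curvature and degeneracy are the only obstacles, so that the theorem of \cite{zcl} should extend to nondegenerate problems whose active constraint has zero curvature at the solution.

In this paper we show that it does not, and we determine the rates at which the limit law can be arbitrary. Call a sequence of random vectors \emph{universal} if every probability measure on the tangent hyperplane at the solution $x^*$ is its limit in distribution along some subsequence. Let $x_{j,k}$ be the estimate of agent $j$ at time $k$. Our setting is Assumptions \ref{a:set}--\ref{a:sample}: step-sizes $ak^{-\al}$ with $2/3<\al<1$, a nondegenerate solution at a smooth boundary point of zero curvature, doubly stochastic weights and nonsingular tangential noise. The contributions are the following.
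\begin{itemize}
\item[(a)] The error $\|x_{j,k}-x^*\|$ is $O_P(k^{-\al/2})$, and its ratio to $k^{\al/2-1}$ tends to infinity in probability (Theorem \ref{t:rate}). Neither rate can be improved.
\item[(b)] There is an instance for which $(x_{j,k}-x^*)/s_k$ is universal if and only if $k^{\al/2-1}\ll s_k\ll k^{-\al/2}$ along a subsequence (Theorem \ref{t:univ}). The constraint can be chosen $C^2$ and independent of the objective, the noise and the network. In particular, $\sqrt k(x_{j,k}-x^*)$ can have Cauchy laws, discrete laws and nonzero point masses among its limits, for least squares with Gaussian data.
\item[(c)] If $k^{-1/2}\ll s_k\ll k^{-\al/2}$, universality holds at almost every boundary point of a residual set of convex bodies (Theorem \ref{t:typ}). Thus an arbitrarily small perturbation of a polytope can destroy asymptotic normality almost everywhere on its boundary.
\end{itemize}
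All three results concern the last iterate with the Euclidean regularizer. We make no claim about time averages.

Several ideas come from other fields. The notion of universality, and the use of widely separated scales to achieve it, go back to Doeblin's universal laws for sums of independent variables \cite{doe}. His mechanism is heavy tails, whereas our noise may be Gaussian. Objects having all possible blow-ups at almost every point were found for measures in \cite{one} and for typical continuous functions in \cite{buc}. The images of invariant measures under gradient maps that appear below are, in the reversible case, moment measures in the sense of \cite{ck}. To handle all Hessians and noise covariances we use the Brenier--McCann theorem \cite{bre,mcc} instead.

Section 2 states the problem and the algorithm. Section 3 proves convergence and the rate bounds. Section 4 treats the limit distributions, and Section 5 gives an example. The longer proofs of lemmas, and the classical results (R1)--(R6) that we use, are in the Appendix.

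\textbf{Notations and basic definitions}: Throughout, $d\ge2$ and $r=d-1$. A convex body is a compact convex set with nonempty interior, and $P_\X$ is the Euclidean projection onto $\X$. The convex bodies of $\R^d$ form a Baire space under the Hausdorff metric. A subset is residual if it contains a countable intersection of dense open sets. Surface measure is $\Hr$. We write $a_k\ll b_k$ for $a_k/b_k\to0$, and $a_k\asymp b_k$ when the ratio stays between two positive constants. The symbols $O_P,o_P$ refer to probability, and $C$ is a deterministic constant that may change from line to line.

\section{Distributed optimization problem and dual averaging method}
A network of $m\ge1$ agents is to solve
\begin{equation}\label{e:prob}
\min\ f(x)=\sum_{j=1}^m f_j(x)\quad\text{s.t. } x\in\X,\qquad f_j(x)=\E[F_j(x;\xi_j)],
\end{equation}
where $\X\subset\R^d$ is a convex body. Communication at time $k$ is described by a random $m\times m$ matrix $A_k$. We study Algorithm 1 of \cite{zcl} with the regularizer $\frac12\|x\|^2$, which is the one used for the limit theorems there. The index of the dual variable is shifted by one.

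\begin{algorithm}[H]
\caption{Distributed dual averaging}\label{alg}
\textbf{Initialization:} Agent $j$ chooses any deterministic $z_{j,1}\in\R^d$.\\
\textbf{General step:} For $k=1,2,\dots$, agent $j$ performs two updates.
\begin{itemize}
\item[1.] \textbf{Primal step:} $x_{j,k}=P_\X(z_{j,k})$.
\item[2.] \textbf{Dual step:} $z_{j,k+1}=\sum_{i=1}^m[A_k]_{ji}z_{i,k}-\al_k\nabla F_j(x_{j,k};\xi_{j,k})$.
\end{itemize}
\end{algorithm}
Let $\F_k=\sigma\{A_t,\xi_{j,t}:t<k,\ j\le m\}$, so that $z_{j,k}$ and $x_{j,k}$ are $\F_k$-measurable.

\section{Almost sure convergence and convergence rate}
\subsection{Almost sure convergence}
Write points of $\R^d$ as $(u,v)\in\R^r\times\R$. We call $x^*\in\partial\X$ a \emph{flat point} if, after a rigid motion taking $x^*$ to $0$, the set $\X$ agrees near $0$ with $\{v\ge\varphi(u)\}$ for a convex $\varphi\ge0$ with
\[
\omega(s):=\max_{\|u\|\le s}\varphi(u)=o(s^2)\qquad(s\to0).
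\]
We may take $\varphi$ convex and Lipschitz on all of $\R^r$. Algorithm \ref{alg} commutes with rigid motions, so we always use these coordinates.

\begin{ass}[\textbf{constraint qualification}]\label{a:set}
The point $x^*=0$ is a flat point of $\X$, and $\nabla f(x^*)=m(0,c)$ with $c>0$.
\end{ass}
\begin{ass}[\textbf{objective function}]\label{a:obj}
(i) Each $F_j(\cdot;\xi_j)$ is convex and $C^1$ near $\X$, $\E\sup_\X\|\nabla F_j(\cdot;\xi_j)\|^2<\infty$, and $\nabla f_j$ is Lipschitz on $\X$.
(ii) For $x\in\X$, $\|\nabla f(x)-\nabla f(0)-\nabla^2f(0)x\|\le C\|x\|^2$.
(iii) The upper left $r\times r$ block $G$ of $\nabla^2f(0)/m$ is symmetric positive definite.
\end{ass}
\begin{ass}[\textbf{weight matrices}]\label{a:net}
The $A_k$ are i.i.d.\ and doubly stochastic, and $\rho:=\|\E[A_k^T(I_m-\mathbf 1\mathbf 1^T/m)A_k]\|<1$.
\end{ass}
\begin{ass}[\textbf{step-size}]\label{a:step}
$\al_k=ak^{-\al}$ with $a>0$ and $2/3<\al<1$.
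\end{ass}
\begin{ass}[\textbf{samples}]\label{a:sample}
The $\xi_{j,k}$ are distributed as $\xi_j$ and are independent of each other and of the weight matrices. The matrix $S=m^{-2}\sum_j\Cov(\nabla_uF_j(x^*;\xi_j))$ is nonsingular.
\end{ass}
The condition $c>0$ says that $-\nabla f(x^*)$ lies in the relative interior of the normal cone. It is the nondegeneracy condition of \cite{dr,zcl}, and Assumption \ref{a:obj}(iii) is their restricted strong convexity.

Put $\tau_k=\sum_{t<k}\al_t\sim k\al_k/(1-\al)$, and define
\[
\bar z_k=\frac1m\sum_jz_{j,k}=(y_k,w_k),\quad \bar x_k=P_\X(\bar z_k)=(u_k,v_k),\quad \ell_k=v_k-w_k,\quad \delta_k^2=\sum_j\|z_{j,k}-\bar z_k\|^2 .
\]
Define $y_{j,k},u_{j,k},v_{j,k},\ell_{j,k}$ in the same way from $z_{j,k}$. Let
\[
e_k=\frac1m\sum_j\big[\nabla_uF_j(x_{j,k};\xi_{j,k})-\nabla_uf_j(x_{j,k})\big],
\]
and let $e_k^*$ be the same expression with every $x_{j,k}$ replaced by $x^*$. Both are martingale differences, and the $e_k^*$ are i.i.d.\ with covariance $S$. Since $A_k$ is doubly stochastic and $\|x_{j,k}-\bar x_k\|\le\delta_k$, Assumption \ref{a:obj} gives
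\begin{equation}\label{e:rec}
y_{k+1}=y_k-\al_k(Gu_k+e_k+\zeta_k),\qquad \|\zeta_k\|\le C(\|u_k\|^2+v_k+\delta_k),
\end{equation}
where $\zeta_k$ is $\F_k$-measurable and $\E[\|y_{k+1}-y_k\|^2|\F_k]\le C\al_k^2$.

For $\ell>0$, consider the proximal map
\[
U_\ell(y)=\amax_{u\in\R^r}\big\{\ip yu-\tfrac12\|u\|^2-\ell\varphi(u)\big\}.
\]
It is nonexpansive, vanishes at $0$, and is the gradient of a convex function. Moreover, $u=U_\ell(y)$ if and only if $y-u\in\ell\,\partial\varphi(u)$. In that case
\begin{equation}\label{e:D}
\ip yu\ge\|u\|^2+\ell\varphi(u),\qquad \ip yu\ge s\|y\|-\tfrac12s^2-\ell\omega(s)\quad(s\ge0).
\end{equation}
The first bound is the subgradient inequality, and the second follows by comparing $u$ with $sy/\|y\|$. We write $D_k=\ip{y_k}{u_k}$ and $\|y\|_*^2=\ip y{G^{-1}y}$.

\begin{lem}\label{l:id}
Suppose Assumptions \ref{a:set}--\ref{a:sample} hold.
\begin{itemize}
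\item[(i)] $\E\delta_k^2=O(\al_k^2)$ and $\E\|e_k-e_k^*\|^2\to0$.
\item[(ii)] Almost surely, $\bar x_k\to0$, $x_{j,k}\to0$, $\sum_k\al_k\|\zeta_k\|<\infty$, $\ell_k/\tau_k\to c$, $\ell_{j,k}/\tau_k\to c$, and
\begin{equation}\label{e:ell}
|\ell_t-\ell_{t'}|\le C(1+|\tau_t-\tau_{t'}|)\quad\text{for all large }t,t'.
\end{equation}
\item[(iii)] Almost surely, for all large $k$,
\begin{equation}\label{e:id}
v_k=\varphi(u_k),\qquad u_k=U_{\ell_k}(y_k),
\end{equation}
and the same identities hold for the variables of each agent.
\end{itemize}
\end{lem}
The proof adapts arguments of \cite{dr,zcl} and is given in Appendix \ref{p:id}. Part (iii) is finite-time identification. On a facet of a polytope we have $\varphi=0$ and $u_k=y_k$, so (\ref{e:rec}) is an ordinary stochastic approximation. In general $\varphi$ is multiplied by $\ell_k\to\infty$, and the algorithm responds to features of the boundary that are invisible at second order.

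Let $E_t\in\F_t$ be the event that (\ref{e:id}) holds at time $t$, that $\max\{1,c\tau_t/2\}\le\ell_t\le2c\tau_t$, and that $\|y_t\|\le\varepsilon_0$. By (\ref{e:rec}) and (\ref{e:D}), we can fix $\varepsilon_0>0$ so small that on $E_t$
\begin{equation}\label{e:zeta}
\|\zeta_t\|\le C(D_t+\delta_t),\qquad |\ip{G^{-1}y_t}{\zeta_t}|\le\tfrac12D_t+C\|y_t\|\delta_t .
\end{equation}

\begin{lem}\label{l:en}
Suppose Assumptions \ref{a:set}--\ref{a:sample} hold, and let $b_k=\sqrt k\,\al_k$. Almost surely, $E_t$ occurs for all large $t$. Moreover,
\[
\max_{k/2\le t\le k}\|y_t\|=O_P(b_k),\qquad \sum_{k/2\le t\le k}\al_t(|D_t|+\|\zeta_t\|)=O_P(b_k^2).
\]
\end{lem}
The proof is in Appendix \ref{p:en}. Note that $b_k^2\asymp\al_k\tau_k$, and that $b_k^2\ll\sqrt{\al_k}$ because $\al>2/3$.

\subsection{Upper and lower bounds on the convergence rate}
\begin{thm}\label{t:rate}
Suppose Assumptions \ref{a:set}--\ref{a:sample} hold. Then for every $j$,
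\[
\|x_{j,k}-x^*\|=O_P(k^{-\al/2}),\qquad k^{1-\al/2}\|x_{j,k}-x^*\|\to\infty\ \text{ in probability}.
\]
\end{thm}
\begin{proof}
\emph{Upper bound.} We compare $y_t$ with gradient flows on blocks whose lengths halve as they approach $k$. Fix $M$. For $k/2\le t\le k$, let $\chi_t$ be the indicator that, on the time interval $[k/2,t]$, all $E_{t'}$ occur, the inequality in (\ref{e:ell}) holds, $\|y_{t'}\|\le Mb_k$, and $\sum\al_{t'}(D_{t'}+\|\zeta_{t'}\|)\le Mb_k^2$. By Lemmas \ref{l:id} and \ref{l:en}, $\liminf_k\P(\chi_k=1)\to1$ as $M\to\infty$. Since $\varphi$ is Lipschitz and $\delta_k=O_P(\al_k)$, it suffices to prove $\E[\chi_k\|u_k\|]\le C\sqrt{\al_k}$. Here constants may depend on $M$.

Let $t_0=k$ and $t_i=k-2^i\lceil1/\al_k\rceil$ for $1\le i\le I$, where $I$ is the largest index with $t_I\ge k/2$. Then $T_i:=\tau_{t_{i-1}}-\tau_{t_i}\asymp2^i$ and $2^I\asymp\tau_k$. Write $U^i=U_{\ell_{t_i}}$. For fixed $i\ge1$, solve
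\[
\dot{\tilde y}=-GU^i(\tilde y),\qquad \tilde y(0)=y_{t_i}.
\]
This is a convex gradient flow for the norm $\|\cdot\|_*$, and $\|\tilde y\|_*$ is nonincreasing. For $t_i\le t\le t_{i-1}$, put $\tilde y_t=\tilde y(\tau_t-\tau_{t_i})$, $\tilde u_t=U^i(\tilde y_t)$ and $\tilde D_t=\ip{\tilde y_t}{\tilde u_t}$. Since $U^i$ is nonexpansive,
\[
\tilde y_{t+1}=\tilde y_t-\al_tG\tilde u_t+O(\al_t^2\|y_{t_i}\|).
\]
Expanding $\|\tilde y_{t+1}\|_*^2$ and summing over the block gives $\sum\al_t\tilde D_t\le C\|y_{t_i}\|^2$.

Let $h_t=y_t-\tilde y_t$. On $\{\chi_t=1\}$, adding the subgradient inequalities at $u_t$ and $\tilde u_t$ and using (\ref{e:D}) and (\ref{e:ell}) yields
\[
\ip{h_t}{u_t-\tilde u_t}\ge(\ell_t-\ell_{t_i})\big(\varphi(u_t)-\varphi(\tilde u_t)\big)\ge-C2^i\tau_k^{-1}(D_t+\tilde D_t).
\]
We also have $2\|h_t\|_*\le(\|h_t\|_*^2+\al_k)/\sqrt{\al_k}$. Hence (\ref{e:rec}) gives, on $\{\chi_t=1\}$,
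\[
\E[\|h_{t+1}\|_*^2|\F_t]\le(1+\gamma_t)\|h_t\|_*^2+\beta_t,
\]
where
\[
\gamma_t=\frac{C\al_t(\|\zeta_t\|+\al_t)}{\sqrt{\al_k}},\qquad \beta_t=\al_k\gamma_t+C\al_t^2+\frac{C2^i\al_t(D_t+\tilde D_t)}{\tau_k}.
\]
These coefficients are $\F_t$-measurable. For large $k$, their sums over the block satisfy $\sum\chi_t\gamma_t\le Cb_k^2/\sqrt{\al_k}\le1$ and $\sum\chi_t\beta_t\le C2^i\al_k$. Divide by $\prod_{t_i\le t'\le t}(1+\chi_{t'}\gamma_{t'})$, take expectations, and use $h_{t_i}=0$. With $p_i=\tilde y(T_i)$, this gives
\[
\E[\chi_k\|y_{t_{i-1}}-p_i\|^2]\le C2^i\al_k .
\]
Set $p_i'=p_i+(\ell_{t_{i-1}}/\ell_{t_i}-1)(p_i-U^i(p_i))$. The subgradient characterization shows that $U^{i-1}(p_i')=U^i(p_i)$. On $\{\chi_k=1\}$ we have $\|p_i'-p_i\|\le C2^ib_k/\tau_k\le C\sqrt{2^i\al_k}$. Therefore
\begin{equation}\label{e:block}
\E[\chi_k\|y_{t_{i-1}}-p_i'\|]\le C\sqrt{2^i\al_k}.
\end{equation}
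Let $g_i=\|GU^i(p_i)\|_*$ be the terminal speed of the $i$-th flow. Br\'ezis' estimate (R2), with comparison points $0$ and $p_i'$, gives on $\{\chi_k=1\}$
\[
g_I\le\frac{\|y_{t_I}\|_*}{T_I}\le Ck^{-1/2},\qquad g_{i-1}\le g_i+\frac{\|y_{t_{i-1}}-p_i'\|_*}{T_{i-1}}\quad(2\le i\le I).
\]
Finally, $\|u_k\|=\|U^0(y_k)\|\le Cg_1+\|y_k-p_1'\|$. By (\ref{e:block}),
\[
\E[\chi_k\|u_k\|]\le Ck^{-1/2}+C\sqrt{\al_k}\sum_{i\ge1}2^{-i/2}\le C\sqrt{\al_k}.
\]

\emph{Lower bound.} Fix $M$, and let $\Omega_k=\{\|x_{j,k}\|\le Mk^{\al/2-1}\}$. Subgradients of $\varphi$ on the ball of radius $s$ have norm at most $\omega(2s)/s=o(s)$, and $\tau_kk^{\al/2-1}\asymp\sqrt{\al_k}$. So Lemma \ref{l:id} gives $1_{\Omega_k}y_{j,k}=o_P(\sqrt{\al_k})$, and hence $1_{\Omega_k}y_k=o_P(\sqrt{\al_k})$.

Fix $0<\theta<\min\{1,1/(4\|G\|)\}$. Let $l=k-\lceil\theta/\al_k\rceil$, and put
\[
N_t=\al_k^{-1/2}\sum_{l\le t'<t}\al_{t'}e_{t'}^*,\qquad N^*=\max_{l\le t\le k}\|N_t\|.
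\]
By (\ref{e:rec}), Lemmas \ref{l:id} and \ref{l:en}, and Doob's inequality, uniformly in $l\le t\le k$,
\[
y_t=y_k+\sum_{t\le t'<k}\al_{t'}Gu_{t'}+\sqrt{\al_k}\,(N_k-N_t)+o_P(\sqrt{\al_k}).
\]
Eventually $\|u_t\|\le\|y_t\|$ and $\tau_k-\tau_l\le2\theta$. On $\Omega_k$ we thus obtain $\max_t\|y_t\|/\sqrt{\al_k}\le4N^*+o_P(1)$, and then
\[
\|y_l/\sqrt{\al_k}-N_k\|\le C\theta N^*+o_P(1).
\]
Doob's inequality gives $\P(N^*>\theta^{1/4})\le C\theta^{1/2}$. The vector $N_k$ is independent of $y_l$ and converges in distribution to $N(0,\theta S)$. The probability that it lies within $C\theta^{3/4}$ of $y_l/\sqrt{\al_k}$ is therefore at most $C\theta^{1/4}+o(1)$. Hence $\limsup_k\P(\Omega_k)\le C\theta^{1/4}$, and we let $\theta\to0$.
\end{proof}

The upper rate is attained on a facet of a polytope \cite[Theorem 3]{zcl}. Theorem \ref{t:univ} below shows that the lower rate cannot be replaced by any sequence of larger order.

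\section{Asymptotic distributions}
Our examples use two scales $s_k\le\sigma_k$. At the scale $\sigma_k$ the boundary looks like a corner, which confines the rescaled dual variable to a ball. At the scale $s_k$ the corner is rounded, and the rounding acts as a transport map from that ball to the primal space.

We first describe the confined dual variable. Let $\kappa=c/(1-\al)$, so that $\ell_k\sim\kappa k\al_k$. For $0<\eta\le1$, let $\Psi_\eta(z)=(\|z\|-1)_+^2/(2\eta)$, which is the conjugate of $\|q\|+\eta\|q\|^2/2$. With $W$ a standard Brownian motion in $\R^r$, consider
\begin{equation}\label{e:sde}
dZ=-G\nabla\Psi_\eta(Z)\,d\theta+(S/\kappa)^{1/2}dW .
\end{equation}

\begin{lem}\label{l:pi}
Equation (\ref{e:sde}) has a unique invariant law $\pi_\eta$, which is equivalent to Lebesgue measure. The transition laws converge weakly to $\pi_\eta$, uniformly over starting points in a bounded set. Moreover, $\pi_\eta(\|z\|\ge1)\le C\sqrt\eta$, where $C$ does not depend on $\eta$.
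\end{lem}

\begin{lem}\label{l:dual}
Suppose Assumptions \ref{a:set}--\ref{a:sample} hold. Suppose that, along a subsequence, $k^{-1/2}\ll\sigma_k\ll\sqrt{\al_k}$ and
\begin{equation}\label{e:U1}
k\varphi(\sigma_kq)\to\|q\|-\ip pq+\tfrac\eta2\|q\|^2\qquad(q\in\R^r)
\end{equation}
for some vector $p$. Then $p+\sigma_ky_k/(\kappa\al_k)$ converges in distribution to $\pi_\eta$ along that subsequence.
\end{lem}
The proofs are in Appendices \ref{p:pi} and \ref{p:dual}.

Call $(\eta,p,\Gamma)$ a \emph{pattern} if $0<\eta\le1$, $p\in\R^r$, $\Gamma:\R^r\to[0,\infty)$ is convex, $\Gamma(0)=0$, and $\Gamma+\ip p\cdot$ is $1$-Lipschitz. These conditions imply $\|p\|\le1$ and $\Gamma(q)\le\|q\|-\ip pq$. We say that $\varphi$ \emph{contains the pattern at the rate} $\{s_k\}$ if there are a subsequence and numbers $\sigma_k\ge s_k$ along which $k^{-1/2}\ll\sigma_k\ll\sqrt{\al_k}$, (\ref{e:U1}) holds, and
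\begin{equation}\label{e:U2}
(k\sigma_k/s_k)\,\varphi(s_kq)\to\Gamma(q)\qquad(q\in\R^r).
\end{equation}
This property does not involve the objective, the noise or the network.

\begin{lem}\label{l:crit}
Suppose Assumptions \ref{a:set}--\ref{a:sample} hold and $\varphi$ contains every pattern at the rate $\{s_k\}$. Then $(x_{j,k}-x^*)/s_k$ is universal for every $j$.
\end{lem}
\begin{proof}
Fix a probability measure $\mu$ on $\R^r$ and $\eta\in(0,1]$. By (R3) there is a convex $\Phi$ whose gradient maps $\pi_\eta$ to $\mu$. It is finite everywhere because $\pi_\eta$ is equivalent to Lebesgue measure. Let $p$ minimize $\Phi$ on the closed unit ball, normalize $\Phi(p)=0$, and set
\[
\Gamma(q)=\max_{\|z\|\le1}\{\ip{z-p}q-\Phi(z)\}.
\]
Then $(\eta,p,\Gamma)$ is a pattern. Along its subsequence, $Z_k=p+\sigma_ky_{j,k}/(\kappa\al_k)$ converges in distribution to $\pi_\eta$, by Lemma \ref{l:dual} and $\delta_k=O_P(\al_k)$. By Lemma \ref{l:id}(iii), with probability tending to one, $u_{j,k}/s_k$ maximizes
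\[
q\mapsto\ip{Z_k-p}q-\frac{s_k\sigma_k}{2\kappa\al_k}\|q\|^2-\frac{\ell_{j,k}}{\kappa k\al_k}\cdot\frac{k\sigma_k}{s_k}\varphi(s_kq).
\]
Pass to a Skorokhod representation in which $Z_k\to Z$ and $\ell_{j,k}/(\kappa k\al_k)\to1$ almost surely. By (\ref{e:U2}), the displayed functions converge to $\ip{Z-p}q-\Gamma(q)$. If $\|Z\|<1$ and $\Phi$ is differentiable at $Z$, this limit has the unique maximizer $\nabla\Phi(Z)$, by conjugate duality. Now (R4) and $\varphi(u)=o(\|u\|)$ show that $x_{j,k}/s_k\to(\nabla\Phi(Z),0)$ in probability on $\{\|Z\|<1\}$.

Consequently, the Prokhorov distance between the law of $x_{j,k}/s_k$ and $\mu$ has upper limit at most $C\sqrt\eta$ along this subsequence. Let $\eta\to0$ and choose a diagonal subsequence.
\end{proof}

\begin{thm}\label{t:univ}
Fix $d\ge2$, step-sizes as in Assumption \ref{a:step}, and a positive sequence $\{s_k\}$. Consider the condition
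\begin{equation}\label{e:range}
\liminf_{k\to\infty}\ \max\Big\{\frac{s_k}{k^{-\al/2}},\ \frac{k^{\al/2-1}}{s_k}\Big\}=0 .
\end{equation}
\begin{itemize}
\item[(i)] If (\ref{e:range}) holds, there is a convex $\varphi\in C^2(\R^r)$, vanishing at $0$ together with its gradient and Hessian, with the following property. Let
\[
\X=\{x=(u,v):\varphi(u)\le v,\ \|x\|^2\le1\}.
\]
For all objectives, samples and networks satisfying Assumptions \ref{a:set}--\ref{a:sample} with $x^*=0$, all initial values and all $j$, the sequence $(x_{j,k}-x^*)/s_k$ is universal.
\item[(ii)] If (\ref{e:range}) fails, then $(x_{j,k}-x^*)/s_k$ is not universal for any instance satisfying Assumptions \ref{a:set}--\ref{a:sample}.
\end{itemize}
\end{thm}
\begin{proof}
(i) Along some subsequence, $\bar s_k:=\max\{s_k,1/(ks_k)\}\ll\sqrt{\al_k}$. Work along it, and put $\sigma_k=(\bar s_k\sqrt{\al_k})^{1/2}$. Since $\bar s_k\ge k^{-1/2}$,
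\begin{equation}\label{e:sig}
k^{-1/2}\ll\sigma_k\ll\sqrt{\al_k},\qquad s_k\ll\sigma_k,\qquad k\sigma_ks_k\to\infty .
\end{equation}
With locally uniform convergence of $\Gamma$, the patterns form a separable metrizable space. Choose a sequence $(\eta_n,p_n,\Gamma_n)$ having every pattern as a cluster point. Let $\hat\Gamma_n$ be the convolution of
\[
\max\{0,\ \Gamma_n(q)-1/n,\ \|q\|-\ip{p_n}q-2n\}
\]
with a smooth probability density supported in the ball of radius $1/(4n)$. This maximum is $2$-Lipschitz. So $\hat\Gamma_n$ is smooth, convex and nonnegative, vanishes near $0$, and has bounded gradient and Hessian. It also satisfies
\begin{equation}\label{e:hat}
|\hat\Gamma_n(q)-\Gamma_n(q)|\le2/n\ \ (\|q\|\le n),\qquad \big|\hat\Gamma_n(q)-\|q\|+\ip{p_n}q\big|\le2n+1\ \ (q\in\R^r).
\end{equation}
Similarly, by lowering, truncating at zero and smoothing a Lipschitz convex extension, we obtain $Q_n$ with the same qualitative properties and $|Q_n(q)-\eta_n\|q\|^2/2|\le2/n$ for $\|q\|\le n$.

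We choose $k_1<k_2<\cdots$ in the subsequence inductively. Abbreviate $k=k_n$, $s=s_{k_n}$, $\sigma=\sigma_{k_n}$, and define
\[
\varphi_n(u)=\frac s{k\sigma}\hat\Gamma_n\Big(\frac us\Big)+\frac1kQ_n\Big(\frac u\sigma\Big).
\]
For fixed $n$, its gradient is uniformly $O(1/(k\sigma))$ and its Hessian is uniformly $O(1/(k\sigma s))$. By (\ref{e:sig}), we can take $k_n$ so large that:
\begin{itemize}
\item $\varphi_1,\dots,\varphi_{n-1}$ vanish on the ball of radius $n\sigma$;
\item $s/\sigma\le n^{-2}$, and $Q_n$ vanishes on the ball of radius $ns/\sigma$;
\item $\sup\|\nabla\varphi_n\|$ and $\sup\|\nabla^2\varphi_n\|$ are at most $2^{-n}$;
\item $\sup\|\nabla\varphi_n\|\le2^{-n}/(k_i\sigma_{k_i})$ for all $i<n$.
\end{itemize}
Then $\varphi=\sum_n\varphi_n$ is convex and $C^2$, and vanishes at $0$ with its first two derivatives. At the $n$-th scales and for $\|q\|\le n$,
\[
k\varphi(\sigma q)=\frac s\sigma\hat\Gamma_n\Big(\frac{\sigma q}s\Big)+Q_n(q)+O(2^{-n}\|q\|),\qquad \frac{k\sigma}s\varphi(sq)=\hat\Gamma_n(q)+O(2^{-n}\|q\|).
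\]
By (\ref{e:hat}), both (\ref{e:U1}) and (\ref{e:U2}) hold along any sequence of indices with $(\eta_n,p_n,\Gamma_n)\to(\eta,p,\Gamma)$. Thus $\varphi$ contains every pattern, and Lemma \ref{l:crit} applies.

(ii) There is $\varepsilon>0$ such that each large $k$ satisfies $s_k\le k^{\al/2-1}/\varepsilon$ or $s_k\ge\varepsilon k^{-\al/2}$. By Theorem \ref{t:rate}, the normalized error tends to infinity in probability along indices of the first kind, and is tight along indices of the second kind. Hence its subsequential limit laws form a tight family, which cannot contain every point mass.
\end{proof}

For $s_k=k^{-1/2}$ we may take $\sigma_k=k^{-1/2}\log k$ in (\ref{e:sig}). A single constraint then works for all admissible $a$ and $\al$.

Universality cannot be removed by a better normalization. Suppose that a tangential coordinate of $x_{j,k}$ had a nondegenerate limit law after some deterministic centering and scaling. By the convergence of types theorem, all nondegenerate subsequential limits of that coordinate of $x_{j,k}/s_k$ would be affine images of one law. But they include both normal and two-point laws.

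The body in Theorem \ref{t:univ} is built around one point. The next lemma, proved in Appendix \ref{p:typ}, shows that no special design is needed.

\begin{lem}\label{l:typ}
Let $s_k\to0$ and $ks_k^2\to\infty$. For a residual set of convex bodies, $\Hr$-almost every boundary point is flat and has the following property. Every convex $\Lambda:\R^r\to[0,\infty)$ with $\Lambda(0)=0$ is the locally uniform limit of $q\mapsto k\varphi(s_kq)$ along some subsequence.
\end{lem}

\begin{thm}\label{t:typ}
Fix $d\ge2$, step-sizes as in Assumption \ref{a:step}, and a sequence with $k^{-1/2}\ll s_k\ll k^{-\al/2}$. For a residual set of convex bodies $\X\subset\R^d$, $\Hr$-almost every $x^*\in\partial\X$ is flat and has the following property. For all objectives, samples and networks satisfying Assumptions \ref{a:set}--\ref{a:sample} at $x^*$, all initial values and all $j$, the sequence $(x_{j,k}-x^*)/s_k$ is universal.
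\end{thm}
\begin{proof}
Take a point as in Lemma \ref{l:typ} and a pattern $(\eta,p,\Gamma)$. For $n\ge1$, put
\[
\Gamma_n(q)=\max\{\Gamma(q),\ \|q\|-\ip pq-\sqrt n\},\qquad \Lambda_n(q)=\frac{\Gamma_n(q)}n+\frac{\eta\|q\|^2}{2n^2}.
\]
Choose increasing indices $k=k_n$ such that $n^2s_k\le\sqrt{\al_k}$ and $|k\varphi(s_kq)-\Lambda_n(q)|\le n^{-2}$ for $\|q\|\le n^2$. Let $\sigma_k=ns_k$, so that $k^{-1/2}\ll\sigma_k\ll\sqrt{\al_k}$. For fixed $q$,
\[
k\varphi(\sigma_kq)=\frac{\Gamma_n(nq)}n+\frac\eta2\|q\|^2+o(1),\qquad \frac{k\sigma_k}{s_k}\varphi(s_kq)=\Gamma_n(q)+o(1).
\]
Here $\Gamma_n(nq)/n\to\|q\|-\ip pq$ and $\Gamma_n(q)\to\Gamma(q)$. So $\varphi$ contains every pattern, and Lemma \ref{l:crit} applies.
\end{proof}
We do not claim that the lower endpoint $k^{-1/2}$ in Theorem \ref{t:typ} is optimal.

\section{An illustrative example}
Consider distributed estimation of a constrained mean. Let $F_j(x;\xi_j)=\frac12\|x-\xi_j\|^2$ with $\xi_j\sim N(\theta_j,I_d)$ and $\frac1m\sum_j\theta_j=(0,-1)$. Whenever $0$ is a flat point in the above coordinates, Assumptions \ref{a:set}, \ref{a:obj} and \ref{a:sample} hold for independent samples, with $c=1$, $G=I_r$ and $S=I_r/m$.

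If $\X$ is a polytope, \cite[Theorem 3]{zcl} shows that $u_{j,k}/\sqrt{\al_k}$ converges in distribution to $N(0,I_r/(2m))$. If $\X$ is the body of Theorem \ref{t:univ} for $s_k=k^{-1/2}$, then $\sqrt k\,u_{j,k}$ has every law on $\R^r$ as a subsequential limit. The statistical problem itself remains regular. The tangential coordinate $u$ of the projected pooled sample mean solves $u+\ell\nabla\varphi(u)=y$, where $y\sim N(0,I_r/(mk))$ and $\ell\to1$. Since $\nabla\varphi(u)=o(\|u\|)$, the law of $\sqrt k\,u$ tends to $N(0,I_r/m)$.

Repeating the algorithm does not reveal its error. Along a subsequence on which $\sqrt k\,u_{j,k}$ tends to $(1,0,\dots,0)$, any fixed number of independent runs agree with each other up to $o_P(k^{-1/2})$, while each misses $x^*$ by about $k^{-1/2}$. The coverage of the Student interval for the first coordinate, computed from these runs, therefore tends to zero along that subsequence.

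\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{l:id}}\label{p:id}
Assumption \ref{a:net} and Minkowski's inequality give $(\E\delta_{k+1}^2)^{1/2}\le\sqrt\rho\,(\E\delta_k^2)^{1/2}+C\al_k$. Hence $\E\delta_k^2=O(\al_k^2)$, and $\sum\delta_k^2<\infty$ almost surely.

For $x=(u,v)\in\X$ we have $v\ge0$, and Assumptions \ref{a:set} and \ref{a:obj} give
\[
f(x)-f(0)\ge mcv+\tfrac m2\ip u{Gu}-C\|x\|(v+\|u\|^2).
\]
Thus $\|u\|^2+v\le C(f(x)-f(0))$ near $0$. By convexity and compactness, such a bound holds on all of $\X$.

The function $R(z)=\max_{x\in\X}\{\ip zx-\|x\|^2/2\}$ is nonnegative, and its gradient $P_\X$ is nonexpansive. The increment $\bar z_{k+1}-\bar z_k$ has conditional mean $-\al_k(\nabla f(\bar x_k)/m+O(\delta_k))$ and conditional second moment $O(\al_k^2)$. By convexity of $f$,
\[
\E[R(\bar z_{k+1})|\F_k]\le R(\bar z_k)-\frac{\al_k}m\big(f(\bar x_k)-f(0)\big)+C(\al_k^2+\delta_k^2).
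\]
By (R1), $\sum\al_k(\|u_k\|^2+v_k)<\infty$ almost surely. Hence $\sum\al_k\|\zeta_k\|<\infty$.

The martingale part of $\bar z_k$ is bounded in $L^2$ and so converges. Therefore, almost surely and uniformly in $t\ge k$,
\begin{equation}\label{e:inc}
\|\bar x_t-\bar x_k\|\le\|\bar z_t-\bar z_k\|\le C(\tau_t-\tau_k)+o(1).
\end{equation}
If $\|\bar x_k\|\ge2\varepsilon$ for a large $k$, then $\|\bar x_t\|\ge\varepsilon$ as long as $\tau_t-\tau_k\le\varepsilon/(2C)$. This can happen for only finitely many $k$, because $\sum\al_t\|\bar x_t\|^2<\infty$. So $\bar x_k\to0$ and $x_{j,k}\to0$. It follows that $w_k/\tau_k\to-c$, which together with (\ref{e:inc}) proves (ii). Continuity of $\nabla F_j(\cdot;\xi)$ and dominated convergence give $\E\|e_k-e_k^*\|^2\to0$, completing (i).

For large $k$ we have $w_k<0$, so $\bar z_k\notin\X$ and $\bar x_k$ is a boundary point close to $0$. Thus $v_k=\varphi(u_k)$. The vector $\bar z_k-\bar x_k=(y_k-u_k,-\ell_k)$ is an outer normal to the epigraph of $\varphi$, so $y_k-u_k\in\ell_k\partial\varphi(u_k)$. The same argument applies to each agent. \qed

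\section{Proof of Lemma \ref{l:en}}\label{p:en}
Let $V_t=\|y_t\|_*^2$. By (\ref{e:rec}),
\begin{equation}\label{e:V}
\E[V_{t+1}|\F_t]\le V_t-2\al_tD_t+2\al_t|\ip{G^{-1}y_t}{\zeta_t}|+C\al_t^2 .
\end{equation}
The third term is at most $C\al_t\|\zeta_t\|(1+V_t)$, and $D_t<0$ for only finitely many $t$. By (R1), $V_t$ converges and $\sum\al_t|D_t|<\infty$ almost surely.

Fix $K>0$ and take $s=2K\|y\|/\tau_t$ in (\ref{e:D}). Since $\omega(s)=o(s^2)$, for all large $t$,
\begin{equation}\label{e:K}
\ip y{U_\ell(y)}\ge K\|y\|^2/\tau_t,
\end{equation}
uniformly over $0<\ell\le2c\tau_t$ and $y$ in a bounded set. As $\sum\al_t/\tau_t=\infty$, the limit of $V_t$ must be zero. So $E_t$ occurs eventually.

Since $\al_t/\tau_t\sim(1-\al)/t$, we can choose $K$ in (\ref{e:K}) so that $\al_tD_t\ge4V_t/t$ on $E_t$, for all $t$ beyond a deterministic time. By (\ref{e:zeta}) and (\ref{e:V}), on $E_t$,
\[
\E[V_{t+1}|\F_t]\le(1-2/t)V_t-\tfrac12\al_tD_t+C(\al_t^2+\delta_t^2).
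\]
Fix a large $l$, and let $\chi_t$ be the indicator of $E_l\cap\dots\cap E_t$. Taking expectations and iterating gives $\E[\chi_tV_t]=O(t\al_t^2)$, because $2\al-1<2$. Summing over $[k/2,k]$ then gives $\E\sum\chi_t\al_tD_t=O(b_k^2)$. Optional stopping in the same inequality gives $\P(\max_{k/2\le t\le k}\chi_tV_t>Mb_k^2)\le C/M$. The bound for $\zeta_t$ follows from (\ref{e:zeta}). Finally, $\P(\bigcap_{t\ge l}E_t)\to1$ as $l\to\infty$. \qed

\section{Proof of Lemma \ref{l:pi}}\label{p:pi}
The drift is Lipschitz, and the generator $\mathcal L$ satisfies
\[
\mathcal L\|z\|_*^2=-2\ip z{\nabla\Psi_\eta(z)}+\tr(G^{-1}S)/\kappa .
\]
Thus (R5) applies. By monotonicity of $\nabla\Psi_\eta$, the $\|\cdot\|_*$-distance between two solutions driven by the same Brownian motion is nonincreasing. This makes the weak convergence uniform on bounded sets.

We have $\int\mathcal Lg\,d\pi_\eta=0$ for every $C^2$ function $g$ with bounded Hessian. Taking $g=\|\cdot\|_*^2$ gives
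\[
\int\|\nabla\Psi_\eta\|\,d\pi_\eta\le\int\ip z{\nabla\Psi_\eta}\,d\pi_\eta=\frac{\tr(G^{-1}S)}{2\kappa}.
\]
Since $\|\nabla\Psi_\eta\|\ge\eta^{-1/2}$ for $\|z\|\ge1+\sqrt\eta$, this region has mass at most $C\sqrt\eta$.

Next take $g(z)=h(\|z\|)$, where $h$ is smooth and convex with bounded second derivative, vanishes on $[0,1/2]$, and satisfies $0\le h'\le2$ everywhere and $h''\ge\eta^{-1/2}$ on $[1,1+\sqrt\eta]$. Then $\nabla^2g\succeq h''(\|z\|)zz^T/\|z\|^2$, so
\[
\frac{\lambda_{\min}(S)}{2\kappa\sqrt\eta}\,\pi_\eta(1\le\|z\|\le1+\sqrt\eta)\le\int\ip{\nabla g}{G\nabla\Psi_\eta}\,d\pi_\eta\le C .
\]
Adding the two estimates proves the lemma. \qed

\section{Proof of Lemma \ref{l:dual}}\label{p:dual}
All limits in $k$ are taken along the subsequence.

\emph{Step 1: tightness.} We claim that, for all large $M$,
\begin{equation}\label{e:tight}
\limsup_k\ \max_{3k/4\le k'\le k}\P\big(\|y_{k'}\|_*\ge M\al_k/\sigma_k\big)\le C/M,
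\end{equation}
where $C$ does not depend on $M$. Choose $\lambda>0$ with $\|y\|\ge\lambda\|y\|_*$, and let $l=\lceil k/2\rceil$. By (\ref{e:U1}) and (R4), $k\omega(\sigma_k)=O(1)$. So (\ref{e:D}) gives, for $l\le t\le k$,
\begin{equation}\label{e:drift}
D_t\ge\lambda\sigma_k\|y_t\|_*-C_1\al_k\quad\text{on }E_t .
\end{equation}
Let $h$ be smooth and nondecreasing, equal to $0$ on $[0,1/4]$ and to $1$ on $[1,\infty)$. For $l\le t\le k'$, define
\[
\varrho_t=\frac{M\al_k}{\sigma_k}+\frac\lambda8\sigma_k(\tau_{k'}-\tau_t),\qquad H_t=h\big(\|y_t\|_*^2/\varrho_t^2\big).
\]
The second derivatives of $(y,\varrho)\mapsto h(\|y\|_*^2/\varrho^2)$ are bounded by $C/\varrho^2$. By Taylor's formula, with $h'$ evaluated at $\|y_t\|_*^2/\varrho_t^2$,
\[
\E[H_{t+1}-H_t|\F_t]\le\frac{2\al_th'}{\varrho_t^2}\Big[-D_t-\ip{G^{-1}y_t}{\zeta_t}+\frac{\lambda\sigma_k\|y_t\|_*^2}{8\varrho_t}\Big]+\frac{C\al_t^2}{\varrho_{t+1}^2}.
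\]
Suppose that $E_t$ occurs and $h'\ne0$. Then $\varrho_t/2\le\|y_t\|_*\le\varrho_t$. If $M\ge4C_1/\lambda$, (\ref{e:drift}) gives $D_t\ge\lambda\sigma_k\|y_t\|_*/2$. By (\ref{e:zeta}), the bracket is then at most $C\varrho_t\delta_t$. Thus on $E_t$,
\[
\E[H_{t+1}-H_t|\F_t]\le C\big(\delta_t^2+\al_t^2/\varrho_{t+1}^2\big).
\]
We have $\sum_{t\ge l}\E\delta_t^2\to0$. For large $k$ we also have $\varrho_t\le2\varrho_{t+1}$, so
\[
\sum_{l\le t<k'}\frac{\al_t^2}{\varrho_{t+1}^2}\le\frac{C\al_k}{\sigma_k}\sum_{l\le t<k'}\Big(\frac1{\varrho_{t+1}}-\frac1{\varrho_t}\Big)\le\frac CM .
\]
Moreover, $\varrho_l\ge\sigma_k\tau_k/C\gg b_k$, so $\E H_l\to0$ by Lemma \ref{l:en}. Stopping at the first failure of $E_t$ gives $\E H_{k'}\le C/M+o(1)$, uniformly in $k'$. This proves (\ref{e:tight}).

\emph{Step 2: the limit.} Fix $T>0$. Put $\Delta=\sigma_k^2/\kappa$ and $k'=k-\lfloor T/\Delta\rfloor$, so that $k-k'=o(k)$. For $0\le\theta\le T$, let $t(\theta)=k'+\lfloor\theta/\Delta\rfloor$ and
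\[
Z^k(\theta)=p+\frac{\sigma_ky_{t(\theta)}}{\kappa\al_k},\qquad W^k(\theta)=-\frac{\sigma_k}\kappa\sum_{k'\le t<t(\theta)}e_t^* .
\]
The process $W^k$ is independent of $Z^k(0)$. By Donsker's theorem it converges in distribution to $(S/\kappa)^{1/2}W$. Uniformly on this window, $\al_t/\al_k\to1$ and $\ell_t/(\kappa k\al_k)\to1$ almost surely. By (\ref{e:id}), for $t=t(\theta)$ the vector $u_t/\sigma_k$ eventually maximizes
\[
q\mapsto\ip{Z^k(\theta)-p}q-\frac{\sigma_k^2}{2\kappa\al_k}\|q\|^2-\frac{\ell_t}{\kappa k\al_k}\,k\varphi(\sigma_kq).
\]
Hence (\ref{e:U1}) and (R4) show that $u_{t(\theta)}/\sigma_k-\nabla\Psi_\eta(Z^k(\theta))\to0$, uniformly over those $\theta$ for which $Z^k(\theta)$ lies in a fixed ball.

By Lemma \ref{l:en}, the total contribution of the $\zeta_t$ to $Z^k$ is $O_P(\sigma_kb_k^2/\al_k)=o_P(1)$. Replacing $(\al_t/\al_k)e_t$ by $e_t^*$ also costs $o_P(1)$, by Lemma \ref{l:id}(i) and Doob's inequality. Up to and including the exit time from any fixed ball, (\ref{e:rec}) therefore reads
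\[
Z^k(\theta)=Z^k(0)-\int_0^\theta G\nabla\Psi_\eta(Z^k(\theta'))\,d\theta'+W^k(\theta)+o_P(1),
\]
uniformly in $\theta$. The solution of the equation without the error term depends continuously on $(Z^k(0),W^k)$ in the uniform norm, and its supremum is $O_P(1)$. By Gronwall's inequality it is within $o_P(1)$ of $Z^k$ up to the exit time. Enlarging the ball removes the stopping.

Consequently, every limit point of the laws of $Z^k(T)=p+\sigma_ky_k/(\kappa\al_k)$ is the time-$T$ law of (\ref{e:sde}) for some initial law. By (\ref{e:tight}), these initial laws lie in a tight family that does not depend on $T$. Letting $T\to\infty$ and using Lemma \ref{l:pi} identifies the limit point as $\pi_\eta$. \qed

\section{Proof of Lemma \ref{l:typ}}\label{p:typ}
Fix $n\ge1$ and a convex $C^1$ function $\Lambda:\R^d\to[0,\infty)$ with $\Lambda(0)=0$, so that $\nabla\Lambda(0)=0$. Call $x\in\partial\X$ \emph{good} if there is $k\ge n$ such that, for every inner unit normal $\nu$ at $x$ and every $q\perp\nu$ with $\|q\|\le n$,
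\begin{equation}\label{e:good}
x+s_kq+\frac{\Lambda(q)+1/n}k\,\nu\in\operatorname{int}\X,\qquad x+s_kq+\frac{\Lambda(q)-1/n}k\,\nu\notin\X .
\end{equation}
Let $\mathcal G(\X)$ be the set of good points. We show that it has full measure for a residual set of bodies.

\emph{Step 1: open sets.} Limits of normals are normals, and the pairs $(\nu,q)$ range over a compact set. So the good pairs are relatively open in $\{(\X,x):x\in\partial\X\}$. Let $B$ be an open ball. By (R6) and the portmanteau theorem, $\Hr(\mathcal G(\X)\cap B)$ is lower semicontinuous in $\X$, and $\Hr(\partial\X\cap\bar B)$ is upper semicontinuous. For $\gamma>0$ and $i\ge1$, the set
\begin{equation}\label{e:open}
\big\{\X:\ \Hr(\mathcal G(\X)\cap B)>\gamma\,\Hr(\partial\X\cap\bar B)-1/i\big\}
\end{equation}
is therefore open.

\emph{Step 2: density.} Let $K=1+\max_{\|q\|\le n+2}\|\nabla\Lambda(q)\|$ and $L=4\max\{K,n+2\}$. Choose $0<h\le1$ such that, for $\|q'\|\le h$ and $\|q\|\le n$,
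\begin{equation}\label{e:h}
\big|\Lambda(q'+q)-\Lambda(q')-\ip{\nabla\Lambda(q')}q-\Lambda(q)\big|\le\frac1{2n}.
\end{equation}
Let $\gamma$ be the volume of an $r$-dimensional ball of radius $h$, divided by $L^r$. It depends only on $\Lambda$ and $n$. We show that (\ref{e:open}) is dense by approximating an arbitrary full-dimensional polytope $P$.

The function $\Lambda_1(q)=\inf_{q'}\{\Lambda(q')+K\|q-q'\|\}$ is convex, nonnegative and $K$-Lipschitz, and equals $\Lambda$ for $\|q\|\le n+2$. For each facet $F$ of $P$, use orthonormal coordinates $(u,v)$ with $F\subset\{v=0\}$ and $P\subset\{v\ge0\}$. Identify the direction space of $F$ with $\R^r$, and define on it
\[
\Theta_F(q)=\max_{\lambda\in L\mathbb Z^r}\big\{\Lambda_1(q-\lambda)+\ip\lambda q-\tfrac12\|\lambda\|^2\big\}.
\]
This function is convex and nonnegative, and $\Theta_F-\frac12\|\cdot\|^2$ is periodic and bounded. For $\|q\|\le n+2$ the maximum is attained at $\lambda=0$, by the choice of $L$. Hence $\Theta_F(\lambda+q)-\Lambda(q)$ is affine on that ball for every lattice point $\lambda$.

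Let $P_k$ be the intersection, over all facets, of the sets $\{v\ge k^{-1}\Theta_F(u/s_k)\}$. On bounded sets, the convex functions $k^{-1}\Theta_F(u/s_k)$ and their Lipschitz constants are $O(1/(ks_k^2))=o(1)$. Thus $P_k\to P$. Above any compact subset of the relative interior of $F$, the graph of this function is eventually part of $\partial P_k$ and stays away from the other graphs.

Take $x$ on this part of the graph with $u/s_k=\lambda+q'$ and $\|q'\|\le h$. Its normal $\nu$ is unique and tends to the normal of $F$. For bounded $q\perp\nu$ and bounded $t\in\R$, the point $x+s_kq+t\nu/k$ has first coordinate $s_k(\lambda+q'+q+o(1))$. Its vertical height above the tangent plane at $x$ is $(t+o(1))/k$. Its height above the graph is therefore
\[
k^{-1}\big[t-\Lambda(q'+q)+\Lambda(q')+\ip{\nabla\Lambda(q')}q+o(1)\big],
\]
uniformly for $\|q\|\le n$. By (\ref{e:h}), all these points $x$ satisfy (\ref{e:good}) once $k$ is large. Their first coordinates come from a periodic set of density $\gamma$ whose period $Ls_k$ tends to zero. Exhausting the facets by compact sets, we obtain
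\[
\liminf_k\Hr(\mathcal G(P_k)\cap B)\ge\gamma\Hr(\partial P\cap B)=\gamma\Hr(\partial P\cap\bar B)\ge\gamma\limsup_k\Hr(\partial P_k\cap\bar B).
\]
So $P_k$ belongs to (\ref{e:open}) for large $k$, and this set is dense.

\emph{Step 3: conclusion.} Intersect the sets (\ref{e:open}) over all $i$ and all balls with rational center and radius. For $\X$ in this residual set, $\Hr(\mathcal G(\X)\cap B)\ge\gamma\Hr(\partial\X\cap B)$ holds for rational balls, and hence for all balls. By the differentiation theorem for Radon measures, almost every boundary point is good.

Moreau envelopes show that the $C^1$ functions are dense, for locally uniform convergence, among nonnegative convex functions on $\R^d$ vanishing at $0$. Intersect the residual sets over all $n$ and a countable dense family of such $\Lambda$, and with the residual set in (R6). For the resulting bodies, almost every boundary point is flat and is good for every pair $(\Lambda,n)$.

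At such a point, (\ref{e:good}) supplies indices $k\ge n$ with $|k\varphi(s_kq)-\Lambda(q,0)|\le1/n$ on any given bounded subset of $\R^r$, once $n$ is large. The set of subsequential limits is closed, and every convex function on $\R^r$ extends to $\R^d$ by projection. The lemma follows. \qed

\section{Results from probability and convex analysis}
\begin{itemize}
\item[(R1)] \cite{rs} Let $V_k,\gamma_k,\beta_k,\phi_k$ be nonnegative and adapted, with $\E[V_{k+1}|\F_k]\le(1+\gamma_k)V_k+\beta_k-\phi_k$. If $\sum(\gamma_k+\beta_k)<\infty$ almost surely, then almost surely $V_k$ converges and $\sum\phi_k<\infty$.
\item[(R2)] \cite[Th\'eor\`eme 3.2]{brz} Let $\psi$ be convex and $C^1$ on a Hilbert space, and let $\dot y=-\nabla\psi(y)$. For every point $p$ and every $T>0$, $\|\nabla\psi(y(T))\|\le\|\nabla\psi(p)\|+\|y(0)-p\|/T$.
\item[(R3)] \cite{bre,mcc} If $\pi$ and $\mu$ are probability measures on $\R^r$ and $\pi$ is absolutely continuous, then the gradient of some convex function, finite $\pi$-almost everywhere, maps $\pi$ to $\mu$.
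\item[(R4)] \cite[Chapter 7]{rw} If finite convex functions on $\R^r$ converge pointwise to a finite function, they converge locally uniformly. If the limit has a unique minimizer, their minimizers converge to it.
\item[(R5)] \cite[Chapters 3 and 4]{kha} Consider a diffusion with Lipschitz drift and constant nonsingular diffusion matrix. Suppose $\mathcal LV\le C-C'V$ for a positive definite quadratic form $V$ and some $C'>0$. Then there is a unique invariant law. It is equivalent to Lebesgue measure, has a finite second moment, and is the limit of the transition laws from every starting point.
\item[(R6)] The measure $\Hr|_{\partial\X}$ depends weakly continuously on the convex body $\X$ \cite[Section 4.2]{sch}. For a residual set of convex bodies, $\Hr$-almost every boundary point is smooth with zero curvature in all tangent directions \cite{zam}. By convexity, such a point is flat.
\end{itemize}
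\end{document}
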